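# Semideviations and stochastic dominance: An elementary proof by truncation and change of origin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ogryczak and Ruszczyński proved that, for outcomes with finite second moments, the mean minus the standard semideviation respects second degree stochastic dominance, and does so strictly when the means differ. We give a self-contained proof of the whole statement. The dominating outcome is truncated at the smaller mean, and the origin is moved so that the required estimate becomes linear. It then suffices to check the sign of one expectation. The proof uses neither the geometry of the Outcome–Risk diagram nor the inequalities of Minkowski, Cauchy–Schwarz or Jensen. Truncation also gives the companion results for the absolute semideviation, for the absolute and standard deviations of symmetric outcomes, and for the standard deviation of outcomes bounded from above.

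*Keywords:* Decisions under risk; Stochastic dominance; Mean-risk model; Semideviation

## 1. Introduction

A rule for ranking uncertain outcomes should not select an outcome that every risk-averse decision maker would exchange for another. For rules that subtract a multiple of a risk measure from the mean, this requirement restricts both the measure and the multiple. Our aim is to derive the restriction for semideviations from as little as possible.

The requirement is formalized by second degree stochastic dominance, or SSD (see Levy, 1992). The mean–variance rule of Markowitz (1952) can violate it. Porter (1974) and Fishburn (1977) showed that shortfalls below a fixed target cause no such conflict. The difficulty arises when the target is the mean, since a better outcome is then measured against a higher target. This is the case for the *absolute semideviation* and the *standard semideviation*,

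$$\bar\delta_X=E(\mu_X-X)_+,\qquad \bar\sigma_X=\big(E(\mu_X-X)_+^2\big)^{1/2}, \tag{1}$$

where $\mu_X=EX$, $x_+=\max(x,0)$ and $x_+^2=(x_+)^2$. The main theorem of Ogryczak and Ruszczyński (1999, Proposition 9) states that, for outcomes with finite second moments,

$$X\succeq_{\rm SSD}Y\quad\Rightarrow\quad \mu_X\ge\mu_Y\ \text{ and }\ \mu_X-\bar\sigma_X\ge\mu_Y-\bar\sigma_Y, \tag{2}$$

and that the last inequality is strict if $\mu_X>\mu_Y$.

The original proof represents semivariances as areas in the Outcome–Risk diagram. It bounds their difference by a trapezoid, using convexity, and then applies the inequality $\bar\sigma\ge\bar\delta$ together with its case of equality. Ogryczak and Ruszczyński (2001) treated higher degrees by studying the norm of the shortfall as a function of the target. Fischer (2003) showed that the corresponding risk measures are coherent, and from there SSD consistency follows by general results on convex order (see Han et al., 2023, Theorem 1).

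The shortest argument known to us is the norm argument in its barest form. With $\|\cdot\|$ denoting the $L^2$ norm, it reads

$$\bar\sigma_X\le\|(\mu_X-Y)_+\|\le\|(\mu_Y-Y)_++(\mu_X-\mu_Y)\|\le\bar\sigma_Y+\mu_X-\mu_Y. \tag{3}$$

The same estimate for a moving target is used, for example, by Pichler (2024, proof of Proposition 2.3). The chain (3) rests on the comparison of means, the fixed-target comparison and Minkowski's inequality. It gives only the weak inequality in (2). Strictness requires a further look at the cases of equality, and when $Y$ is constant the last two steps are indeed equalities.

We keep the two classical comparisons, which we reprove, and simplify the rest. If the origin is placed at $\mu_Y-\bar\sigma_Y$, the squares of the means cancel and Minkowski's inequality is no longer needed. If $X$ is truncated at $\mu_Y$, strictness is visible pointwise and constant outcomes need no separate treatment. The gain over (3) is thus in prerequisites and in the strict part. A reader who quotes Minkowski's inequality and wants only the weak part will not find our proof shorter than (3).

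Section 2 fixes the definitions, and Section 3 develops the tools. Absolute deviations are treated in Section 4, the main theorem in Section 5, and standard deviations in Section 6. The complete proof of the main theorem consists of Propositions 2 and 3, relation (7), and the proof of Proposition 6.

## 2. Dominance and consistency of mean-risk models

All random variables are real and integrable. Whenever a standard deviation or standard semideviation appears, second moments are assumed finite. We write $\delta_X=E|X-\mu_X|=2\bar\delta_X$ for the absolute deviation and $\sigma_X$ for the standard deviation. With $F_X^{(2)}(\eta)=\int_{-\infty}^\eta P\{X\le\xi\}\,d\xi$, dominance is defined by

$$X\succeq_{\rm SSD}Y\iff F_X^{(2)}(\eta)\le F_Y^{(2)}(\eta)\quad\text{for all }\eta\in\mathbb R. \tag{4}$$

We call a risk measure $r$ *$\alpha$-consistent* on a class of random variables, where $\alpha>0$, if within that class

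$$X\succeq_{\rm SSD}Y\quad\Rightarrow\quad\mu_X\ge\mu_Y\ \text{ and }\ \mu_X-\alpha r_X\ge\mu_Y-\alpha r_Y. \tag{5}$$

We call it *strictly $\alpha$-consistent* if, in addition, the last inequality is strict whenever $\mu_X>\mu_Y$. The consequence for optimization is due to Ogryczak and Ruszczyński (1999, Proposition 1 and Corollary 1).

**Proposition 1.** *Let $r$ be $\alpha$-consistent on a set $Q$, and let $Y$ maximize $\mu-\lambda r$ over $Q$, where $0<\lambda<\alpha$. Then every $X\in Q$ with $X\succeq_{\rm SSD}Y$ has $\mu_X=\mu_Y$ and $r_X=r_Y$. Under strict $\alpha$-consistency this also holds for $\lambda=\alpha$.*

**Proof.** Write $\mu-\lambda r=(1-\lambda/\alpha)\mu+(\lambda/\alpha)(\mu-\alpha r)$. By (5), neither summand is smaller at $X$ than at $Y$, so by maximality neither is larger. If $\mu_X>\mu_Y$, the first summand would be larger for $\lambda<\alpha$, and the second for $\lambda=\alpha$. Hence $\mu_X=\mu_Y$, and equality of the second summands gives $r_X=r_Y$. □

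## 3. Truncation and change of origin

Dominance enters our proofs only through the following classical facts (Porter, 1974; Fishburn, 1977; Levy, 1992). Their short proof is in Appendix A.

**Proposition 2.** *If $X\succeq_{\rm SSD}Y$, then $\mu_X\ge\mu_Y$ and*

$$E(\eta-X)_+^k\le E(\eta-Y)_+^k\qquad\text{for }k=1,2\text{ and all }\eta\in\mathbb R. \tag{6}$$

Suppose that $\mu_X\ge\mu_Y$, and consider the truncated outcome $Z=\min(X,\mu_Y)$. Since $Z\le X$ and $Z\le\mu_X$, we have

$$\mu_Y-Z=(\mu_Y-X)_+\qquad\text{and}\qquad(\mu_X-X)_+\le\mu_X-Z. \tag{7}$$

*If $\mu_X>\mu_Y$, the inequality in (7) is strict with positive probability.* Indeed, the event $\{X>\mu_Y\}$ then has positive probability, and on it $Z$ is smaller than both $X$ and $\mu_X$.

Adding one constant to both $X$ and $Y$ preserves (4), all the deviations, and the difference of the means. We are therefore free to choose the origin. We shall choose it so that the next observation applies.

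**Proposition 3.** *Let $0\le s\le t$, and let $Z$ be any random variable with $E(s-Z)^2\le s^2$. Then $E(t-Z)^2\le t^2$.*

**Proof.** The hypothesis makes $Z$ square integrable and reads $E(Z^2)\le 2s\,EZ$. This forces $EZ\ge0$, for otherwise the left side would be positive and the right side would not. Hence $E(Z^2)\le2t\,EZ$, which is the conclusion. □

Geometrically, two balls that touch at the origin from the same side are nested. This is equivalent to the triangle inequality with one constant summand, so we claim no novelty for the fact. The point is that at this origin it reduces to a sign.

## 4. The absolute semideviation and deviation

For first moments, truncation alone suffices. The next result is Proposition 7 of Ogryczak and Ruszczyński (1999). Its proof amounts to the known identity $\mu_X-\bar\delta_X=E\min(X,\mu_X)$ (see Mansini et al., 2003).

**Proposition 4.** *The absolute semideviation is strictly $1$-consistent on integrable random variables.*

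**Proof.** Let $X\succeq_{\rm SSD}Y$. Then $\mu_X\ge\mu_Y$, and by (7) and (6),

$$\bar\delta_X\le E(\mu_X-Z)=\mu_X-\mu_Y+E(\mu_Y-X)_+\le\mu_X-\mu_Y+\bar\delta_Y.$$

The first inequality is strict if $\mu_X>\mu_Y$. □

Since $\delta=2\bar\delta$, the absolute deviation is strictly $\frac12$-consistent. Symmetry allows a larger coefficient. Let $X\succeq_{\rm SSD}Y$, with each variable symmetric about its mean. Then $X'=2\mu_X-X$ has the distribution of $X$. Put $W=\min(X,X',\mu_Y)$, so that $\mu_Y-W$ is the larger of $(\mu_Y-X)_+$ and $(\mu_Y-X')_+$. For $k=1,2$, relation (6) and the symmetry of $Y$ give

$$E(\mu_Y-W)^k\le2E(\mu_Y-X)_+^k\le2E(\mu_Y-Y)_+^k=E|Y-\mu_Y|^k. \tag{8}$$

Moreover,

$$|X-\mu_X|=\mu_X-\min(X,X')\le\mu_X-W. \tag{9}$$

This yields Proposition 8 of the same paper.

**Proposition 5.** *The absolute deviation is $1$-consistent on symmetric integrable random variables.*

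**Proof.** By (9) and (8), $\delta_X\le\mu_X-\mu_Y+E(\mu_Y-W)\le\mu_X-\mu_Y+\delta_Y$. □

## 5. The standard semideviation

We now prove the main theorem.

**Proposition 6.** *Let $X$ and $Y$ have finite second moments, and let $X\succeq_{\rm SSD}Y$. Then $\mu_X\ge\mu_Y$ and*

$$\mu_X-\bar\sigma_X\ge\mu_Y-\bar\sigma_Y,$$

*with strict inequality if $\mu_X>\mu_Y$.*

**Proof.** Choose the origin so that $\mu_Y=\bar\sigma_Y$. By Proposition 2, $\mu_X\ge\mu_Y\ge0$, and we have to show that $\bar\sigma_X\le\mu_X$. For $Z=\min(X,\mu_Y)$, relation (6) at $\eta=\mu_Y$ says that $E(\mu_Y-Z)^2\le\mu_Y^2$. By (7) and Proposition 3,

$$\bar\sigma_X^2\le E(\mu_X-Z)^2\le\mu_X^2.$$

If $\mu_X>\mu_Y$, the first inequality is strict, because (7) is strict with positive probability. □

The proof involves no division, so it covers vanishing semideviations as it stands. Combining it with Proposition 1 gives the efficiency statement.

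**Corollary 1.** *Let $Q$ be a set of random variables with finite second moments, and let $0<\lambda\le1$. A maximizer of $\mu-\lambda\bar\sigma$ over $Q$ can be dominated in the SSD sense only by elements of $Q$ with the same mean and the same standard semideviation.*

The example of Ogryczak and Ruszczyński (1999) shows that the coefficient $1$ is the largest possible. Let $Y=0$, and let $X$ equal $0$ with probability $p\in(0,1)$ and $1$ otherwise. Then $X\succeq_{\rm SSD}Y$, while

$$\mu_X-\lambda\bar\sigma_X=(1-p)(1-\lambda\sqrt p),\qquad \mu_X-\lambda\bar\delta_X=(1-p)(1-\lambda p).$$

For any $\lambda>1$, both expressions are negative when $p$ is close to $1$.

## 6. The standard deviation

It remains to recover Propositions 10 and 11 of Ogryczak and Ruszczyński (1999). For symmetric outcomes we repeat the main proof with $W$ in place of $Z$.

**Proposition 7.** *The standard deviation is $1$-consistent on symmetric random variables with finite second moments.*

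**Proof.** Let $X\succeq_{\rm SSD}Y$, and choose the origin so that $\mu_Y=\sigma_Y$. Then $\mu_X\ge\mu_Y\ge0$, and (8) gives $E(\mu_Y-W)^2\le\mu_Y^2$. By (9) and Proposition 3, $\sigma_X^2\le E(\mu_X-W)^2\le\mu_X^2$. Thus $\mu_X-\sigma_X\ge0=\mu_Y-\sigma_Y$. □

The coefficient in Propositions 5 and 7 cannot be raised. To see this, take $Y=0$ and let $X$ be equally likely to be $0$ or $2$, so that $\mu_X=\delta_X=\sigma_X=1$.

For outcomes bounded from above, we apply (6) at the smaller upper bound instead of the smaller mean.

**Proposition 8.** *Let $h>0$. The standard deviation is $(1/h)$-consistent on the random variables $X$ that have finite second moments and satisfy $X\le\mu_X+h\sigma_X$ almost surely.*

**Proof.** Let $X\succeq_{\rm SSD}Y$ and $d=\mu_X-\mu_Y\ge0$. We need $\sigma_X-\sigma_Y\le hd$, so we may assume that $\sigma_X>\sigma_Y$. Then $a=\mu_X+h\sigma_X$ exceeds $b=\mu_Y+h\sigma_Y$. For $x\le a$,

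$$(a-x)(b-x)\le(b-x)_+^2+(a-b)(b-x)_+,$$

with equality for $x\le b$. Since $X\le a$ and $Y\le b$, relation (6) at $\eta=b$ gives $E[(a-X)(b-X)]\le E[(a-Y)(b-Y)]$, that is,

$$\sigma_X^2+h\sigma_X(h\sigma_Y-d)\le\sigma_Y^2+(h\sigma_X+d)h\sigma_Y.$$

Hence $\sigma_X^2-\sigma_Y^2\le hd(\sigma_X+\sigma_Y)$. Division by $\sigma_X+\sigma_Y>0$ completes the proof. □

## 7. Concluding remarks

The consistency of the mean–semideviation model, including its strict form, follows from two scalar consequences of dominance: $\mu_X\ge\mu_Y$ and $E(\mu_Y-X)_+^2\le\bar\sigma_Y^2$. After truncation and a change of origin, the passage from one mean to the other depends only on the sign of $EZ$.

The cancellation in Proposition 3 is particular to squares. For semideviations of higher order, the norm argument (3) remains the natural one. We have not revisited the rules for breaking ties between outcomes of equal mean and equal risk, for which we refer to Ogryczak and Ruszczyński (1999).

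## Appendix A. Proof of Proposition 2

For real $x$ and $\eta$,

$$(\eta-x)_+=\int_{-\infty}^\eta\mathbf 1\{x\le\xi\}\,d\xi,\qquad(\eta-x)_+^2=2\int_{-\infty}^\eta(\xi-x)_+\,d\xi.$$

The integrands are nonnegative, so we may put $x=X$ and take expectations under the integrals:

$$E(\eta-X)_+=F_X^{(2)}(\eta),\qquad E(\eta-X)_+^2=2\int_{-\infty}^\eta F_X^{(2)}(\xi)\,d\xi.$$

Thus (4) implies (6). For $k=1$, inequality (6) reads $E\min(X,\eta)\ge E\min(Y,\eta)$. Letting $\eta\to\infty$ gives $\mu_X\ge\mu_Y$ by dominated convergence. □
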